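# Tracking Influencers in Decaying Cascades: An Initial Probability Below One Breaks the Square-Root Barrier

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhao et al. proposed tracking influencers over a stream in which a social activity of age $x$ participates with probability $p_0e^{-x/W}$. We study the running time of this problem when influence travels along cascades of participating activities, each activity responds to at most $\Delta$ earlier ones, and utility is the number of users reached. For $p_0=1$, the Strong Exponential Time Hypothesis (SETH) implies that every constant approximation needs $W^{1/2-o(1)}$ time per activity, already for one seed and $\Delta=O(\log W)$. Our main result is that this barrier disappears for every fixed $p_0<1$. For any budget $k\le W$, we maintain a $(1-1/e-\epsilon)$-approximate seed set in expected amortized time $\tilde O(\Delta W^{2/5})$, with cascades of unrestricted depth and against an adaptive adversary. The algorithm rests on a new percolation estimate: in a growing, decaying acyclic network, the largest number of pivotal activities between two recent ones is $\tilde O(W^{2/5})$ on average over time. Under SETH, $W^{1/4-o(1)}$ time remains necessary for every fixed $p_0>0$. We do not determine the exact exponent for $p_0<1$.**

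***Index Terms*—Influence maximization, probabilistic decay, percolation, fine-grained complexity.**

## I. INTRODUCTION

Influence maximization asks for $k$ users who together reach as much of a social network as possible [2]. The evidence of who reaches whom comes from activities such as replies and reposts, and this evidence ages. Zhao et al. [1] therefore let an activity of age $x$ participate with probability $p_0e^{-x/W}$, and asked for a seed set that is good at every moment. Their fast algorithm has ratio $1/4-\epsilon$. Its cost is measured in oracle calls to a Monte-Carlo surrogate, and it grows with the number of samples and with the number of users whom an activity affects. This leaves open how much computation smooth forgetting actually requires.

Published algorithms cover two extremes. If nothing is forgotten, a $(1-1/e-\epsilon)$-approximation can be maintained in $\tilde O(k)$ amortized time. If links can be deleted arbitrarily, SETH rules out any polynomial improvement on recomputation [3]. Under decay, recomputation takes time about $W$, the number of activities that still matter.

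One might hope to recompute only every $\epsilon W$ steps, since each probability changes little in that time. Cascades defeat this plan. Let $p_0=1$ and consider a chain of $\sqrt W$ consecutive reposts. It is intact with constant probability when it is completed, and it is broken $\tilde O(\sqrt W)$ steps later. A stream can produce such chains without pause, and we show that this forces $W^{1/2-o(1)}$ time per activity.

Now let $p_0<1$, so that even a fresh activity is uncertain evidence. Long chains no longer survive, but a branching cascade near its critical point can still collapse abruptly. The classical bound on the speed of such a collapse, going back to Moore and Shannon [11], again gives $\sqrt W$.

We do not improve that bound for a single network at a single moment. We show instead that a stream cannot attain it *often*. A cascade that depends on $K$ individual activities must be about $K^2$ wide at both ends, so its collapse disconnects about $K^4$ pairs of activities. Since new activities only respond to old ones, a disconnected pair never reconnects. Each period of $W$ steps creates about $W^2$ pairs and has room for about $K$ such collapses. Hence $K^5\lesssim W^2$.

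The paper makes three contributions.

- For fixed $p_0<1$ and every monotone submodular utility, the relative rate at which seed sets lose value averages $\tilde O(W^{-3/5})$ per step on every stream (Section III).
- For the utility that counts users, $k\le W$, and at most $\Delta$ parents per activity, we give a $(1-1/e-\epsilon)$-approximate tracker with expected amortized time $\tilde O(\Delta\min\{\sqrt W,(W/(1-p_0))^{2/5}\})$ (Section IV).
- Under SETH, for small budgets and $\Delta=O(\log W)$, we prove lower bounds of $W^{1/2-o(1)}$ for $p_0=1$ and $W^{1/4-o(1)}$ for every fixed $p_0>0$ (Section V).

Thus the parameter $p_0$ changes the exponent of the problem. All proofs follow Section VII.

## II. PROBLEM FORMULATION

### A. Activities and Influence

Let $V$ be a set of users. Activity $i$ arrives at time $i=1,2,\dots$. It has an *actor* in $V$ and at most $\Delta$ *parents*, which are earlier activities ($\Delta\ge1$). The *sources* of an activity are its actor and the actors of its parents. They are reported with the activity.

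Fix an integer $W\ge2$ and $p_0\in(0,1]$, and put $q=1-p_0$. At time $\tau\ge i$, activity $i$ is *live* with probability $p_0e^{-(\tau-i)/W}$, independently of the others. A *live path* is a nonempty sequence of live activities, each a parent of the next.

*Definition 1 (Influence):* The set $\sigma(S)$ consists of $S\subseteq V$ and the actors of all activities that end a live path whose first activity has a source in $S$. We write
$$F_t(S)=\mathbb E|\sigma(S)|\ \text{ at time }t,\qquad \mathrm{OPT}_t=\max_{|S|\le k}F_t(S).$$

*Remark:* This is the diffusion-graph form of the model of [1]. The originating post need not be sampled, but the later steps of a cascade must be. Definition 1 of [1] can also be read as requiring only the last activity to participate. Cascades do not break under that reading, and our results do not concern it.

### B. The Tracking Problem

*Problem 1:* Given $k\le\min\{W,|V|\}$, maintain at each time $t$ a set $S_t$ of at most $k$ users with $F_t(S_t)\ge\alpha\,\mathrm{OPT}_t$.

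We count actual running time, with unit cost for arithmetic and for sampling. Fix an accuracy $0<\epsilon\le1/20$ and a failure probability $\delta$. The notation $\tilde O$ hides factors polynomial in $1/\epsilon$ and $\log(\Delta W/\delta)$. An *adaptive adversary* chooses each activity after seeing the previous answers.

Let $L\ge W$ be the least integer with $2W(2L+1)e^{-L/W}\le\epsilon$. Put $N=2L=\tilde O(W)$ and $\ell=10\ln N$.

## III. HOW FAST INFLUENCE CAN DECAY

### A. Cuts

Consider a directed acyclic graph with at most $N$ nodes, each independently live with probability at most $1-q$, where $q>0$. Write $x\leadsto z$ if there is a live path from $x$ to $z$.

*Definition 2 (Cut):* A node is a *cut* of $(x,z)$ if $x\leadsto z$ and the node lies on every live path from $x$ to $z$. Endpoints are included. Let $d(x,z)$ be the number of cuts, and let $D=\max_{x,z}d(x,z)$. Let $K$ be the least integer with $\Pr(D>K)\le1/2$.

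The first lemma says that a cascade with many cuts is large. It holds with high probability, so it applies to all pairs at once, including pairs that are rarely connected.

*Lemma 1:* For every node $y$ and integer $n\ge1$, the following event has probability at most $4N^{-7}$: $y$ reaches at most $n$ nodes, and $d(y,z)>4\ell^2\sqrt{n/q}$ for some $z$.

Applying it at both ends of one fragile connection produces many fragile pairs.

*Lemma 2:* With $\kappa=\lfloor K/3\rfloor$,
$$\mathbb E\sum_{x,z}d(x,z)\ \ge\ \frac{q^2\kappa^5}{1024\,\ell^8}.$$

Expected influence can be dominated by rare cascades, so we also need a tail bound.

*Lemma 3:* $\Pr\big(D\ge j(K+1)\big)\le2^{-j}$ for every integer $j\ge1$.

### B. The Average Rate of Decay

Fix integers $t_0\le t_1\le t_0+W$, and keep only the activities $t_0-L<i\le t_1$. For $\tau\in[t_0,t_0+W]$, make activity $i$ live with probability $p_0e^{-\max(\tau-i,0)/W}$. For a seed set $S$ and a monotone submodular $f$ with $f(\emptyset)=0$, define
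$$G(\tau)=\mathbb E f(\sigma(S)).\tag{1}$$

*Theorem 1:* Let $p_0<1$. For every stream there is a function $\rho\ge0$ such that, for all integers $T\ge1$,
$$\frac1T\int_0^T\rho(\tau)\,d\tau=O\!\left(\frac{\ell^{13/5}}{W}\Big(\frac{NW}{q^2}\Big)^{1/5}\right)=\tilde O\big(q^{-2/5}W^{-3/5}\big),$$
and, for all $t_0,t_1,S,f$ and non-integer $\tau$,
$$-G'(\tau)\le\rho(\tau)\max\Big\{G(\tau),\ \max_{v}f(\{v\})\Big\}.\tag{2}$$

The same $\rho$ serves all seed sets. This matters because the stream may make a different seed set optimal, and fragile, at each moment.

For comparison, the classical argument gives the following.

*Lemma 4:* For every $p_0\le1$ and $f=|\cdot|$, inequality (2) holds with $\rho=O(W^{-1/2}\log N)$.

## IV. A FAST TRACKING ALGORITHM

From now on $f=|\cdot|$. Theorem 1 says that rebuilding is rarely needed, but it does not say when. Our algorithm, DEADLINEIT, suspends decay during an *epoch* and ends the epoch when its own solution has lost value.

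An epoch starting at time $t_0$ lasts at most $W$ steps. It uses the activities $i>t_0-L$, with the frozen probabilities $p_0e^{-\max(t_0-i,0)/W}$. Let $F^*$ and $\mathrm{OPT}^*$ be the influence and the optimum under these probabilities, for the activities received so far. Both are nondecreasing, and $k\le\mathrm{OPT}^*\le k+N$.

### A. Detecting a Good Solution

A *detector* for a target $\mu\ge k$ reads the epoch's activities in order and returns at most one seed set. It combines reverse-reachable samples [4], random seeds that truncate the searches [6], and the greedy rule of [3].

*Lemma 5:* For $0<\zeta<1$, there is a detector with total time $\Delta N\cdot\mathrm{poly}(1/\epsilon,\log(\Delta N/\zeta))$ and the following guarantee. On any fixed sequence of activities, with probability at least $1-\zeta$:

1. it returns no later than the first moment at which $\mathrm{OPT}^*\ge\mu$;
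2. any set $S$ it returns has $|S|\le k$ and $F^*(S)\ge(1-1/e-3\epsilon)\mu$ at that moment.

We run one detector for each target $k(1+\epsilon)^j\le k+N$, $j\ge0$. The *leader* is the returned set with the largest target.

### B. Predicting Its Deadline

When a new leader $S$ appears at time $t_1$, we estimate the whole curve (1) by sampling lifespans, as in [1].

*Lemma 6:* One can compute estimates $\hat G(t)$ for all integers $t\in[t_0,t_0+W]$ in expected time
$$\Delta N(1+\mathrm{OPT}^*/\mu)\cdot\mathrm{poly}(1/\epsilon,\log(\Delta N/\zeta)).$$
If $\mathrm{OPT}^*\le2\mu$, then with probability at least $1-\zeta$ all of them are within $\epsilon\mu$ of $G(t)$.

The *deadline* of a leader with target $\mu$ is the first integer $t\ge\max\{t_1,t_0+1\}$ with $\hat G(t)<(1-1/e-5\epsilon)\mu$. It is $t_0+W$ if there is no earlier such time.

### C. The DEADLINEIT Algorithm

```
Algorithm 1  DEADLINEIT
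for each time t:
    if t = 1 or t = t0 + W: Restart(t)
    else:
        feed activity t to all detectors
        if the leader changed: compute its deadline
        if the deadline is t: Restart(t)
    answer with the leader (the empty set if there is none)

Restart(t):
    t0 <- t; create fresh detectors
    feed them the activities i with t - L < i <= t
    compute the deadline of the leader
```

*Theorem 2:* Let $k\le W$. Against an adaptive adversary, each answer of DEADLINEIT is $(1-1/e-8\epsilon)$-approximate with probability at least $1-\delta$. Over any $T\ge W$ activities, its expected amortized time is $\tilde O(\Delta U)$, and its answer changes $\tilde O(TU/W)$ times in expectation, where
$$U=\min\Big\{\sqrt W,\ \big(W/(1-p_0)\big)^{2/5}\Big\}.$$

*Remark:* For fixed $p_0<1$, a seed set therefore stays in use for about $W^{3/5}$ steps or more on average, up to the factors hidden in $\tilde O$. This quantifies the continuity that motivated probabilistic decay in [1].

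## V. LOWER BOUNDS

We use SETH [19] for bounded-error randomized algorithms, through the following result.

*Gap set intersection* ([18]; see [3, Theorem 4.2]). Assume SETH and let $\eta>0$. For some $m=n^{o(1)}$ and $\gamma=2^{(\log n)^{1-o(1)}}$, no $O(n^{2-\eta})$-time algorithm distinguishes the following cases, given two families $\mathcal A,\mathcal B$ of $n$ subsets of $[m]$:

- some $B\in\mathcal B$ is contained in some $A\in\mathcal A$;
- $|A\cap B|<|B|/\gamma$ for all $A\in\mathcal A$ and $B\in\mathcal B$.

Peng [3] presents the sets $B$ one after another and removes each by deletions. We have no deletions, so each query passes through *gates* that decay closes in time for the next query.

*Theorem 3:* Assume SETH. Fix $\alpha,\eta>0$, and let $k\le2^{\sqrt{\log W}}$. Consider a tracker whose answer at any given time is $\alpha$-approximate with probability at least $2/3$, on streams of length $2W$ that are fixed in advance and have $\Delta=O(\log W)$. Its expected amortized time cannot be

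1. $O(W^{1/2-\eta})$, if $p_0=1$;
2. $O(W^{1/4-\eta})$, for any fixed $p_0\in(0,1]$.

In this range of $k$ and $\Delta$, the exponent is therefore exactly $1/2$ at $p_0=1$. It lies in $[1/4,2/5]$ for every fixed $0<p_0<1$.

## VI. RELATED WORK

**Influence maximization.** Borgs et al. [4] introduced reverse-reachable sampling. Seddighin [5] and Zhang [6] removed the factor $k$ from its static running time. Peng [3] gave the incremental algorithm and the fully dynamic lower bound described in the introduction. Lemma 5 adapts ideas from these works and is not our main contribution. Using each detector only once, to withstand adaptivity, follows the sketch-switching idea of [10].

**Forgetting.** Wang et al. [7] studied sliding windows of activities, and Zhao et al. [8] studied interactions with given lifetimes. Ohsaka et al. [9] maintain an index under arbitrary changes. The algorithms of [1] allow a general submodular utility given by an oracle. Our Theorem 1 has the same generality, but our algorithm needs the explicit utility that counts users.

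**Sharp thresholds.** Square-root bounds on the slope of a reliability function go back to [11], and O'Donnell and Servedio [13] give a version for adaptive exploration. The proof of Lemma 1 combines Russo's formula [12], a decomposition at pivotal nodes in the manner of Menshikov [14], exploration scores as in [16], and random marks as in [15]. Dubiner and Zwick [17] used percolation to amplify probabilities, as our second gate does. We know of no earlier counterpart to Lemma 2 or Theorem 1.

## VII. CONCLUSION

For cascades in which activities respond only to earlier activities, any fixed uncertainty in fresh evidence lowers the exponent of tracking from $1/2$ to at most $2/5$. Under SETH the cost nevertheless stays polynomial in $W$. Closing the gap between $1/4$ and $2/5$ remains open, as does the extension to streams in which new links may join old nodes.

## THREE FACTS ABOUT EXPLORATION

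To *explore from* $y$, examine whether $y$ is live, and then repeatedly examine an unexamined child of an examined live node. The live examined nodes are exactly those reached from $y$. If $p_x$ is the probability that $x$ is live, the *score* of the exploration is
$$Z=\sum_{x\text{ examined}}\frac{\mathbf 1(x\text{ live})-p_x}{1-p_x}.$$
It is at most the number of reached nodes.

**Fact 1.** $\mathbb E\,d(y,z)=\mathbb E[Z\,\mathbf 1(y\leadsto z)]$.

*Proof:* Condition on all nodes except $x$. This determines whether $x$ is examined. If the state of $x$ decides $y\leadsto z$, then $x$ is examined, and its term contributes $p_x$, which is the probability that $x$ is a cut. Otherwise it contributes zero. □

**Fact 2.** For $n>0$, the probability that at most $n$ nodes are reached and $Z>2\sqrt{n\ell/q}$ is at most $e^{-\ell}$.

*Proof:* If $n\le\ell/q$, the event is empty. Otherwise put $\theta=\sqrt{q\ell/n}<q$ and $v=\theta-\theta^2/(2q)$. For $p\le1-q$, the inequalities $e^{-u}\le1-u+u^2/2$ and $\ln(1+v)\ge v-v^2/2$ give
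$$(1-p)e^{-\theta p/(1-p)}\le1-p(1+v),\qquad e^{\theta-\theta^2/q}\le1+v.$$
Hence $\exp(\theta Z-\theta^2X/q)$ is a supermartingale along the exploration, where $X$ counts the live nodes found. On the stated event it exceeds $e^\ell$. Apply Markov's inequality. □

**Fact 3.** Fix $x$ and $y$. Explore from $x$ in the graph without $y$, examining nothing if $x=y$. Delete the examined nodes from the original graph, and call the result the *remainder*. Call $y$ *exposed* if $y=x$ or $y$ has a live examined parent. Then:

- Given the exploration, the nodes of the remainder are independent with their original probabilities.
- $y$ is a cut of $(x,z)$ if and only if $y$ is exposed and reaches $z$ in the remainder.
- In that case, the live $y$–$z$ paths are the same in both graphs. The cuts of $(x,z)$ are those of $(x,y)$ together with those of $(y,z)$, and the exploration determines the cuts that precede $y$.

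*Proof:* The first claim holds because only examined nodes have been revealed. If $y$ is a cut, a live $y$–$z$ path cannot meet an examined node, since $x$ would then reach $z$ without $y$. Conversely, a node reached in the remainder is unexamined, so $x$ cannot reach it without $y$. Finally, by acyclicity, the live $x$–$z$ paths are exactly the concatenations of a live $x$–$y$ path and a live $y$–$z$ path. The former use only $y$ and examined nodes. □

## PROOF OF LEMMA 1

*Proof:* Let $Y$ be the set reached from $y$. Conditioning on $|Y|\le n$ would destroy independence, so we use random marks instead.

Mark each node independently with probability $1/(2n)$. Examine all marked nodes, and then repeatedly examine the parents of examined live nodes. Let $\mathcal G$ be the graph of unexamined nodes. Given this search, its nodes are independent with their original probabilities. Let $\mathcal E$ be the event $y\in\mathcal G$.

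On $\mathcal E$, every live path from $y$ lies in $\mathcal G$, since the search would otherwise follow it back to $y$. In particular, $Y$ is unmarked. Conversely, if $y$ is live and $Y$ is unmarked, then $\mathcal E$ holds.

For $x\in\mathcal G$, form the remainder of Fact 3 for the pair $(y,x)$ inside $\mathcal G$. Let $Z_x$ be the score of exploring from $x$ in that remainder. Put $\Lambda=2\ell\sqrt{2n/q}$. Let $\mathcal B$ be the event that one of the following happens:

- $Y$ is unmarked and $|Y|>2n\ell$;
- $\mathcal E$ holds, and some such exploration reaches at most $2n\ell$ nodes and has $Z_x>\Lambda$.

The first has probability at most $e^{-\ell}$. By Fact 2, $\Pr(\mathcal B)\le(N+1)e^{-\ell}$.

Fix $z$, and let $J=d(y,z)\mathbf 1_{\mathcal E}$. Let $\mathcal C_{x,j}$ be the event that $\mathcal E$ holds and $x$ is the $j$th cut of $(y,z)$. By Fact 3, this is the intersection of an event determined by the preceding searches with the event that $x$ reaches $z$ in the remainder. On it, the pair $(x,z)$ has $J-j+1$ cuts there. Fact 1 therefore gives
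$$\mathbb E[(J-j+1)\mathbf 1_{\mathcal C_{x,j}}]=\mathbb E[Z_x\mathbf 1_{\mathcal C_{x,j}}].$$

On $\mathcal C_{x,j}\setminus\mathcal B$, the exploration from $x$ reaches a subset of $Y$, and $|Y|\le2n\ell$. Thus $Z_x\le\Lambda$ there, while $Z_x\le N$ always. For fixed $j$, the events $\mathcal C_{x,j}$ partition $\{J\ge j\}$. Writing $s_j=\sum_{i\ge j}\Pr(J\ge i)$ and summing over $x$, we get
$$s_j\le\Lambda(s_j-s_{j+1})+N\Pr(\mathcal B).$$
Since $s_1\le N$ and $\Lambda\ge1$, induction yields
$$s_{j+1}\le Ne^{-j/\Lambda}+N\Pr(\mathcal B).$$
Take $j=\lceil\Lambda\ell\rceil\le4\ell^2\sqrt{n/q}$. Then $\Pr(J>j)\le2N^2e^{-\ell}$.

Given any live configuration with $|Y|\le n$, the set $Y$ is unmarked with probability at least $1/2$. A union bound over $z$ now bounds the event in the lemma by $4N^3e^{-\ell}=4N^{-7}$. □

## PROOF OF LEMMA 2

*Proof:* Assume $\kappa\ge1$. Define
$$\mathrm{Out}(x,y)=\{z: y\text{ is a cut of }(x,z)\},\qquad \mathrm{In}(y,z)=\{x: y\text{ is a cut of }(x,z)\}.$$
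Apply Lemma 1 in the remainder of Fact 3, for every pair and every $n\le N$. Do the same in the reversed graph. Except with probability $8N^{-4}\le1/4$, whenever $y$ is a cut of $(x,z)$,
$$|\mathrm{Out}(x,y)|\ge\frac{q\,d(y,z)^2}{16\ell^4},\qquad |\mathrm{In}(y,z)|\ge\frac{q\,d(x,y)^2}{16\ell^4}.\tag{3}$$
By the definition of $K$, we have $\Pr(D\ge K)>1/2$. So with probability at least $1/4$, both (3) and $D\ge3\kappa$ hold.

On this event, choose a pair $(x,z)$ whose first cuts are $y_1,\dots,y_{3\kappa}$. Put $n_*=q\kappa^2/(16\ell^4)$. By (3), there are at least $n_*$ nodes $x'\in\mathrm{In}(y_\kappa,z)$.

For each such $x'$, Fact 3 shows that $y_\kappa,\dots,y_{3\kappa}$ are cuts of $(x',z)$. By (3), there are then at least $n_*$ nodes $z'\in\mathrm{Out}(x',y_{2\kappa})$. By Fact 3 again, $y_\kappa,\dots,y_{2\kappa}$ are cuts of $(x',y_{2\kappa})$, and hence of $(x',z')$.

Thus at least $n_*^2$ distinct pairs have at least $\kappa$ cuts each. The expected sum is at least $\kappa n_*^2/4$. □

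## PROOF OF LEMMA 3

*Proof:* In a topological order, $d(x,z)$ depends only on the nodes from $x$ to $z$. Reveal nodes in this order. Declare a success as soon as the nodes revealed since the last success contain a pair with at least $K+1$ cuts. The unrevealed nodes are independent of the past, so each further success has conditional probability at most $\Pr(D>K)\le1/2$.

If a pair has at least $j(K+1)$ cuts, split the first $j(K+1)$ into $j$ consecutive groups of size $K+1$. By Fact 3, the two ends of each group form a pair with $K+1$ cuts. The groups occupy disjoint intervals of the order, so at least $j$ successes occur. □

## PROOF OF THEOREM 1

*Proof:* At real time $\tau$, call the last $N$ activities the *window*. Let $D(\tau)$, $K(\tau)$ and $\kappa(\tau)$ refer to it, and set
$$j=\lceil3\log_2N\rceil,\qquad \rho(\tau)=\frac{j(K(\tau)+1)+1}{W}.$$

**The average.** Let $\Phi(\tau)$ be the expected number of pairs $x\leadsto z$ in the window. Between arrivals, each probability satisfies $p'=-p/W$, so Russo's formula gives
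$$\Phi'(\tau)=-\frac1W\,\mathbb E\sum_{x,z}d(x,z).$$
An arriving activity has no children, so it creates at most $N$ connected pairs. Removing the oldest activity creates none. Since $\Phi(0)=0$ and $\Phi\ge0$, Lemma 2 gives
$$\int_0^T\frac{q^2\kappa(\tau)^5}{1024\,\ell^8W}\,d\tau\le TN.$$
By Jensen's inequality, the average of $\kappa$ is at most $4(\ell^8NW/q^2)^{1/5}$. Now use $K+1\le3\kappa+3$.

**The derivative.** Let $X_i\subseteq\sigma(S)$ be the set of users lost if activity $i$ is made dead. Only activities $i\le\tau$ are decaying, so
$$-G'(\tau)=\frac1W\,\mathbb E\sum_{i\le\tau}\big[f(\sigma(S))-f(\sigma(S)\setminus X_i)\big].$$

Fix $v\in\sigma(S)\setminus S$ and a live path witnessing this. The activities of the path up to time $\tau$ form a prefix, which lies in the window because $L+W\le N$. If $v\in X_i$ and $i\le\tau$, then $i$ is a cut of the endpoints of this prefix, since otherwise we could reroute. Each user therefore belongs to at most $D(\tau)$ of these sets.

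Order $\sigma(S)$, and let $w_v$ be the marginal value of $v$ over its predecessors. Submodularity bounds the $i$th bracket by $\sum_{v\in X_i}w_v$. Hence the sum of the brackets is at most $D(\tau)f(\sigma(S))$.

Let $M$ be the maximum in (2). Always $D(\tau)\le N$ and $f(\sigma(S))\le(N+1)M$. Lemma 3 gives
$$\mathbb E[D(\tau)f(\sigma(S))]\le j(K(\tau)+1)G(\tau)+N^{-3}N(N+1)M\le W\rho(\tau)M.\qquad\square$$

## PROOF OF LEMMA 4

*Proof:* Let $Z$ be the sum of the score terms over all kept activities of age at least $1$. These terms are independent, have mean zero, and are at most $1$. At age $x$, the variance of a term is $p/(1-p)\le W/x$, so the total variance is at most $W(1+\ln N)$. Bernstein's inequality gives $\Pr(Z>\Lambda)\le N^{-2}$ for some $\Lambda=O(\sqrt W\log N)$.

As in Fact 1, the expected number of these activities whose death removes a user $v$ is
$$\mathbb E[Z\,\mathbf 1(v\in\sigma(S))]\le\Lambda\Pr(v\in\sigma(S))+1/N.$$
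Sum over the at most $N$ actors outside $S$. The one decaying activity of age below $1$ contributes at most $G(\tau)$. Hence $-WG'\le(\Lambda+1)G+1$. □

## PROOF OF LEMMA 5

*Proof:* Let the *ground set* consist of the sources seen so far and a fixed pool of $\min\{|V|,k+(\Delta+1)N\}$ users. The pool is all of $V$ or contains $k$ isolated users, so the ground set contains an optimal solution. Its size is at most $n_0=k+2(\Delta+1)N$. Set
$$J=\lceil\log_2(2/\zeta)\rceil,\qquad \pi=\frac{\epsilon k}{10N},\qquad \beta=1-\frac1e-2\epsilon,$$
$$\Gamma=\Big\lceil3\epsilon^{-2}\Big(k\ln(n_0+1)+\ln\frac{2J(N+1)}{\zeta}\Big)\Big\rceil .$$
The detector runs $J$ independent trials and returns the first set that any of them returns.

**One trial.** A *sample* for user $v$ uses its own independent draw of the live activities. It is the set of users $u$ with $v\in\sigma(\{u\})$. With $r=\Gamma/\mu$, each ground user gets $\lceil r\rceil$ independent chances, each of probability $r/\lceil r\rceil$, to receive a sample. The number of samples meeting $S$ is then a sum of independent Bernoulli variables with mean $rF^*(S)$.

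When an activity by $v$ arrives, extend each sample for $v$ by a backward search from it. Draw liveness when it is first needed, and skip activities already examined for that sample.

Independently mark each activity with probability $\pi$, and let $H$ be the set of actors of marked activities. *Retire* a sample when its search meets a live marked activity. Such a sample meets $H$. Let $c(S)$ count the samples that are retired or meet $S$. This function is monotone submodular and is nondecreasing in time. It lies between the numbers of complete samples meeting $S$ and meeting $S\cup H$.

Put $g=(1-\epsilon)\Gamma$, and start with $S=\emptyset$. Whenever $|S|<k-\lfloor\epsilon k\rfloor$ and some user has marginal value at least $(g-c(S))/k$ under $c$, add that user. Return $S\cup H$ as soon as $c(S)\ge\beta\Gamma$. Abort first if there are more than $\epsilon k$ marks, or if the searches have met more than $30\Gamma/\pi$ live activities.

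**Time.** Each live activity met causes $O(\Delta)$ examinations and sample memberships. Each membership is added to, and removed from, a heap of marginal values at most once. Creating samples and starting searches costs $O(\lceil r\rceil(n_0+N))$ operations. Since $r\le\Gamma/k$ and $\Gamma/\pi=10N\Gamma/(\epsilon k)$, the time bound follows.

**Claim 2.** If $F^*(S')<(\beta-\epsilon)\mu$, a Chernoff bound shows that $S'$ meets at least $\beta\Gamma$ samples with probability at most $e^{-\epsilon^2\Gamma/3}$. Take a union bound over all trials, prefixes, and sets of at most $k$ ground users. Claim 2 fails with probability at most $\zeta/2$.

**Claim 1.** Consider the first prefix with $\mathrm{OPT}^*\ge\mu$. One activity raises any influence by at most $1$, so $\mathrm{OPT}^*\le2\mu$ there. Ignore aborts for the moment.

Fix the liveness coins of a sample. Without retirement, its search would meet some number $m$ of live activities, in an order independent of the marks. With retirement, it meets $(1-(1-\pi)^m)/\pi=\Pr(\text{retired})/\pi$ in expectation. Summing over samples, and using $F^*(H)\le(1+|H|/k)\mathrm{OPT}^*$, the expected total is at most
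$$r\,\mathbb E F^*(H)/\pi\le3\Gamma/\pi.$$
By Markov's inequality, each reason to abort has probability at most $1/10$. By a Chernoff bound, an optimal set $O$ meets at least $g$ complete samples except with probability $1/10$.

Suppose that none of these failures occurs and that the trial has not returned. Then $c(S)<g\le c(O)$. By submodularity, some user of $O$ passes the greedy test, so $S$ must be full. Each addition multiplied the deficit $g-c(S)$ by at most $1-1/k$, and arrivals never increased it. Hence
$$c(S)\ge(1-e^{\epsilon-1})g\ge\beta\Gamma,$$
a contradiction. Each trial thus returns in time with probability at least $1/2$, and all of them fail with probability at most $\zeta/2$. □

## PROOF OF LEMMA 6

*Proof:* Create fresh samples as above, at rate $r'=\Gamma'/\mu$, where $\Gamma'=\lceil5\epsilon^{-2}\ln(2(W+1)/\zeta)\rceil$. In each sample, give every activity an independent lifespan consistent with the probabilities in (1), drawn when first needed.

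In a sample for $v$, search backward from the activities of $v$ through those live at time $t_0$. A bottleneck-path computation in topological order finds how long $v$ remains in $\sigma(S)$. Let $\hat G(t)$ be the number of samples still reached at time $t$, divided by $r'$.

This estimate is unbiased. If $\mathrm{OPT}^*\le2\mu$, then $G(t)\le2\mu$. A Chernoff bound then gives error above $\epsilon\mu$ with probability at most $2e^{-\epsilon^2\Gamma'/5}$ at each time. Take a union bound.

If a search for $v$ meets a live activity, then the actor of that activity influences $v$. The expected number of live activities met is therefore at most $r'N\,\mathrm{OPT}^*$. The remaining work is bounded as in Lemma 5. □

## PROOF OF THEOREM 2

*Proof:* An epoch has $O(\epsilon^{-1}\log N)$ detectors and at most as many deadline computations. Choose $\zeta$ so that their failure probabilities sum to at most $\delta/N^2$.

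**Adaptivity.** Fix a detector, and imagine the interaction with its return suppressed. The resulting activities are independent of its coins. They agree with the real activities until it returns, and Lemma 5 concerns only that period. Lemma 6 uses fresh coins on activities already received. Both lemmas therefore apply.

**Approximation.** Consider a time $t$ in an epoch without failure, and let $S$ be the answer, with target $\mu$. The next larger target has not returned or exceeds $k+N$. Hence $\mathrm{OPT}^*<(1+\epsilon)\mu$.

The expected number of live activities $i\le t_0-L$ is at most $2We^{-L/W}$. If $X\ge1$ of them are live, they add at most $X+N\le X(N+1)$ influenced users. The frozen probabilities dominate the true ones, so
$$\mathrm{OPT}_t\le\mathrm{OPT}^*+\epsilon\le(1+\epsilon)^2\mu.$$
The deadline has not been reached. Thus $F_t(S)\ge G(t)\ge(1-1/e-6\epsilon)\mu$, by Lemma 6 if $t>t_0$ and by Lemma 5 if $t=t_0$. This gives the stated ratio. There are at most $W$ possible starts for the epoch containing $t$, so the answer fails with probability at most $W\delta/N^2\le\delta$.

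**Number of epochs.** Suppose an epoch without failure ends at a deadline $t<t_0+W$. For its last leader,
$$2\mu\ge G(t_0)\ge(1-1/e-3\epsilon)\mu,\qquad G(t)<(1-1/e-4\epsilon)\mu.$$
By (2), $\int_{t_0}^t\rho\ge\epsilon/2$. Theorem 1 and Lemma 4 hold for every realized stream. The expected number of epochs is therefore at most
$$1+\frac TW+\frac{T}{N^2}+\frac2\epsilon\,\mathbb E\int_0^T\rho=\tilde O(TU/W).$$

**Time.** Each epoch costs $\tilde O(\Delta N)$ in expectation. A detector failure can increase the cost in Lemma 6 by a factor $O(N)$, but it has probability at most $N^{-2}$. Each epoch changes the answer $O(\epsilon^{-1}\log N)$ times. Multiplying by the number of epochs proves both bounds. □

## PROOF OF THEOREM 3

*Proof:* Take an instance of gap set intersection. Reduce $\gamma$ to $2^{(\log n)^{3/4}}$. An empty set in $\mathcal B$ settles the instance. Otherwise, duplicate universe elements so that every $B\in\mathcal B$ has $|B|\ge\gamma$. We still have $m=n^{o(1)}$.

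Put $b=\lceil4e^2p_0^{-1}\ln W\rceil$, and choose $W=n^{1+o(1)}$ with $n+2bmn\le W/2$. Throughout a stream of length $2W$, every activity is live with probability at least $p_0e^{-2}$.

**Funnels.** A *funnel* over a set $X$ of activities is a binary tree with $|X|$ leaves, in which every node is a bundle of $b$ new activities. The activities of a leaf bundle have one member of $X$ as their parent. The activities of an internal bundle have all activities of the two bundles below it as parents.

A funnel uses at most $2b|X|$ activities. At any given time, all bundles in the stream contain a live activity except with probability $2W^{-3}$. In that case, every leaf bundle has a live path to the root bundle.

**Gates.** A gate has $M$ activities, is attached after a root bundle, and ends in an *exit* of at most $b$ activities. It *conducts* if a live path crosses it. We need a delay $a$ and a period $s$ with two properties, for large $W$:

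- If all its ages are at most $a$, it conducts with probability at least $e^{-2}$.
- If all its ages are at least $a-mM+s$, it conducts with probability at most $W^{-3}$.

*For $p_0=1$*, use a path with
$$M=\lceil\sqrt{W/m}\,\rceil,\qquad a=mM+m^2,\qquad s=\lceil3W\ln W/M\rceil.$$
The two probabilities are at least $e^{-Ma/W}\ge e^{-2}$ and at most $e^{-Ms/W}\le W^{-3}$. Here $a\le s=W^{1/2+o(1)}$.

*For any fixed $p_0$*, put $g=\lceil2/p_0\rceil$ and $\xi=W^{-1/4}m\ln W$. Use $J=\lceil2\xi^{-1}\ln W\rceil$ layers of width $w=\lceil20g\xi^{-2}\ln W\rceil$. The first layer has the root bundle as its parents. Every later activity chooses $g$ parents independently and uniformly from the preceding layer. The exit is the root of a funnel over the last layer. Set
$$a=\Big\lfloor W\ln\frac{p_0g}{1+\xi}\Big\rfloor\in[W/2,\,1.1W],\qquad s=\lceil4\xi W\rceil=W^{3/4+o(1)}.$$
Since $M=O(\xi^{-3}\log^2W)$, we have $mM=o(\xi W)$.

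At ages at least $a-mM+s$, each probability is at most $e^{-2\xi}/g$. The expected number of live paths across the layers is then at most $we^{-2\xi J}\le W^{-3}$.

At ages at most $a$, each probability is at least $p=(1+\xi)/g$, and by monotonicity we may assume equality. Let $X_i$ count the reached activities in layer $i$, with $X_0=w$. Averaging also over the parent choices, and given $X_i=x$,
$$X_{i+1}\sim\mathrm{Bin}\big(w,\ p(1-(1-x/w)^g)\big).$$
Its mean is at least $(1+\xi)(1-\xi/4)\min\{x,x_*\}$, where $x_*=\xi w/(2g)$. Put $\theta=\xi/2$. We have $1-e^{-\theta}\ge\theta(1-\xi/4)$ and $(1+\xi)(1-\xi/4)^2\ge1$. Therefore
$$\mathbb E[e^{-\theta X_{i+1}}\mid X_i]\le e^{-\theta X_i}+e^{-\theta x_*}.$$
As $\theta x_*\ge5\ln W$, it follows that $\Pr(X_J=0)\le(J+1)W^{-5}$. By Markov's inequality, with probability $1-o(1)$ the chosen parents give a gate that conducts with probability $1-o(1)$. Use copies of this gate throughout.

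**The stream.** Create a user for each $A\in\mathcal A$. For each $c\in[m]$, create a user $z_c$ and $m$ *audience* users. One further user fills unused steps with parentless activities.

In the first $W/2$ steps, each user $A$ performs one parentless activity. Then, for each $c$, user $z_c$ performs a funnel over the activities of those $A$ that contain $c$. Elements lying in no $A$ get a bundle without parents.

One stream handles $R=\lfloor W/(5s)\rfloor$ sets $B_0,\dots,B_{R-1}\in\mathcal B$. Put $h_r=\lceil W/2\rceil+rs$ and $t_r=h_r+a\le2W$. For each $c\in B_r$:

- In the $mM$ steps after $h_r$, user $z_c$ performs a new gate attached to the root of $c$.
- In the $m^2$ steps ending at $t_r$, each audience user of $c$ responds to the exit of that gate.

These blocks are disjoint. For path gates this follows from $a\le s$. For layered gates, all gates precede all audience activities, and $mM,m^2\le s$. Also $\Delta=O(\log W)$.

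**Decoding.** At time $t_r$, gates of earlier rounds conduct with probability at most $W^{-3}$ each. Gates of later rounds have no audience yet. Consequently
$$F_{t_r}(\{A\})\le2+m+m|A\cap B_r|,$$
and every other user has influence at most $m+1$. If $B_r\subseteq A$, then $F_{t_r}(\{A\})\ge c_0m|B_r|$ for a constant $c_0=c_0(p_0)>0$.

A seed set that contains no $A$ with $|A\cap B_r|\ge|B_r|/\gamma$ has influence at most $4km|B_r|/\gamma$. Since $k=o(\gamma)$, this is less than $\alpha c_0m|B_r|$ for large $n$.

Accept if the answer at some time $t_r$ contains such an $A$. We never accept a no-instance, and we accept a yes-instance with probability at least $2/3-o(1)$.

If the tracker has amortized time $u\ge1$, then the $\lceil n/R\rceil$ streams take expected time $n^{1+o(1)}su$ in total. Either bound in the theorem makes this $n^{2-\eta+o(1)}$. Truncating the running time and repeating a constant number of times contradicts the hardness of gap set intersection. □
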